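# Sharp Asymptotic Risk and Statistical Deficiency for Online Gaussian Least Squares with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton and stochastic sequential quadratic programming methods store an averaged Hessian, although first-order methods reach the efficient limiting covariance without it. We determine how many samples this matrix is worth in least squares regression with Gaussian covariates, unit Gaussian noise, and a fixed bound $r$ on the squared norm of the solution. We consider all one-pass algorithms that know the sample size $n$ and keep $S$ bits between samples, and we let the dimension $d\to\infty$ with $d\log(n+d)\ll S\ll d^2$. We prove three results. (i) For identity covariance and $n/d\to\alpha$, the minimax risk converges to the root $\rho$ of $1/\rho-1/r+\log(r/\rho)=\alpha$, and stochastic gradient descent with explicit stepsizes attains it. (ii) For identity covariance and $n/d\to\infty$, the best algorithm wastes $(1+o(1))\,d\log(n/d)$ samples relative to offline least squares, which an online Newton recursion reproduces exactly. (iii) For an unknown covariance with spectrum in a fixed interval $[1,\kappa]$, $\kappa>1$, and $n/d\to\infty$, the waste is $(2+o(1))\,d\log(n/d)$. For a class of generalized linear models with Gaussian covariates, including logistic regression, we also lower bound the Fisher information that is lost. The main tool is an inequality that converts forgotten Hessian entries into lost Fisher information.

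## 1 Introduction

We study online estimation of the solution of the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)],\qquad f(x;\xi)=\tfrac12(y-a^Tx)^2. \tag{1}$$

A sample is $\xi=(a,y)$, where $a\sim\mathcal N(0,H)$, $y=a^Tx^\star+\varepsilon$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $a$. We assume $\|x^\star\|^2\le r$ and $I\preceq H\preceq\kappa I$ for fixed $r>0$ and $\kappa\ge1$. Linear equality constraints can be added (Remark 2.2).

Na and Mahoney (2022) proved asymptotic normality for a stochastic sequential quadratic programming (StoSQP) method whose Newton systems use the running average of the sampled Hessians. Later work made sketched Newton methods asymptotically efficient (Wang et al., 2026). However, averaged stochastic gradient descent (SGD) is already efficient, and it stores only two vectors (Polyak and Juditsky, 1992). Limiting covariances therefore leave a basic question unanswered: does storing the Hessian give a statistical advantage that no method with less memory can match, and how large is it?

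Comparing two particular algorithms cannot settle this question. The competitor might use momentum, variance reduction, a diagonal or low-rank Hessian approximation, or a data summary not yet invented. We therefore restrict only the number of bits kept between samples. We measure the resulting loss by the deficiency of Hodges and Lehmann (1970), which is the number of extra samples needed to match the offline estimator.

### 1.1 Algorithm sketch

Three schemes appear in the paper. The first is the benchmark.

- **Online Newton.** Let $B_t=\frac1t\sum_{i\le t}a_ia_i^T$ and $x_t=x_{t-1}-\frac1tB_t^{-1}\nabla f(x_{t-1};\xi_t)$. This is the Hessian-averaging scheme of Na and Mahoney, with exact solves and with the current sample included in the average. Started at $t=d$ from the interpolating solution, it equals offline least squares at all later times. It stores $O(d^2)$ numbers.
- **SGD.** For $H=I$, we use SGD with the stepsize that minimizes the next mean squared error.
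- **Steered averaging.** For unknown $H$, we choose query points that drive the sum of the observed gradients toward zero as the stream ends, and we output their average. The scheme uses Hessian-vector products and stores a constant number of vectors.

### 1.2 Main results and contributions

Let $d\to\infty$ with $d\log(n+d)\ll S\ll d^2$, where $S$ is the memory in bits. The risk is $\mathbb E\|\hat x-x^\star\|_H^2$, and the algorithm knows $n$, $r$ and $\kappa$.

**(a) Optimality of SGD.** If $H=I$ and $n/d\to\alpha$, the minimax risk over all $S$-bit algorithms converges to the solution $\rho$ of

$$\frac1\rho-\frac1r+\log\frac r\rho=\alpha,$$

and SGD attains it (Theorem 3.5 and Corollary 3.6). For example, if $r>1$, reaching risk $1$ takes $(1-1/r+\log r+o(1))d$ samples, whereas online Newton needs $2d+1$.

**(b) Deficiency with known covariance.** If $H=I$ and $n/d\to\infty$, the least possible deficiency is $(1+o(1))\,d\log(n/d)$ (Corollary 3.6).

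**(c) Deficiency with unknown covariance.** For every fixed $\kappa>1$, if $n/d\to\infty$, the minimax risk is

$$\frac dn+(2+o(1))\frac{d^2}{n^2}\log\frac nd .$$

Thus the least possible deficiency is $(2+o(1))\,d\log(n/d)$ (Theorem 4.4).

**(d) Generalized linear models.** For smooth log-concave likelihoods satisfying Assumption 3.1, with standard Gaussian covariates and $n/d\to\infty$, every $S$-bit algorithm loses the Fisher information of at least $(\Gamma-o(1))\,d\log(n/d)$ samples. Here information is averaged over a prior, and $\Gamma\ge1$ is explicit (Theorem 5.1). This result is a lower bound only.

The constants have a simple interpretation. Sample $t$ is processed before $x^\star$ is well located, and correcting its gradient later requires its Hessian. This costs a fraction of about $d/t$ of the sample. When $H$ is unknown, the gradient must also be multiplied by $H^{-1}$, and only the remaining $n-t$ samples are available for that purpose. This costs a further fraction of about $d/(n-t)$. Each cost sums to $d\log(n/d)$ to leading order.

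### 1.3 Literature review

**Online versus offline estimation.** Frostig et al. (2015), Li et al. (2022), and Jiang and Pananjady (2026) compare one-pass methods with offline benchmarks at finite sample sizes. In particular, Li et al. obtain the efficient leading term with a remainder of order $n^{-3/2}$ for strongly convex problems. These works do not give lower bounds in terms of memory. For Problem (1), we identify the optimal remainder under subquadratic memory, including its constant.

Optimal online learning curves were derived in statistical physics by optimizing within classes of update rules (Kinouchi and Caticha, 1995; Opper, 1996). The SGD calculation behind (a) belongs to that tradition. Our contribution to (a) is the converse, which covers every algorithm with subquadratic memory.

**Memory lower bounds.** Tradeoffs between memory and samples were established by Steinhardt and Duchi (2015) for sparse regression and by Raz (2016) for parity learning. Dagan et al. (2019) proved quadratic space bounds for streaming linear prediction problems. The closest work is by Sharan et al. (2019). They showed that nearly noiseless Gaussian regression with $d^2/4$ bits requires $\Omega(d\log\log(1/\epsilon))$ samples to reach a very small error $\epsilon$. We work at a fixed signal-to-noise ratio and do not cover their regime. To our knowledge, no earlier quadratic-memory lower bound for regression is matched, constant included, by an algorithm.

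**Information loss.** The idea that a statistic loses information by omitting the observed Hessian goes back to Fisher (1925) and Efron (1975), who studied the maximum likelihood estimator. Barnes et al. (2020) combined the van Trees inequality (Gill and Levit, 1995) with bounds on the Fisher information of short messages. Their bounds hold at each parameter value separately, so they cannot detect a loss once a message is long enough to hold a gradient. Our inequality uses the fact that one message must serve many parameter values. The entropy argument in Lemma 4.2 follows Efroimovich (1979).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^THv$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and subscripts indicate further dependence. Gradients are taken with respect to $x$.

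**Structure of the paper.** Section 2 defines the framework and the algorithms. Sections 3 and 4 treat known and unknown covariance, Section 5 treats generalized linear models, and Section 6 concludes. The appendices contain the proofs.

## 2 A Memory-Limited Online Framework

**Definition 2.1.** An *$S$-bit algorithm* starts from a fixed state $M_0$, updates

$$M_t=T_t(M_{t-1},\xi_t)\in\{0,1\}^S,\qquad t=1,\dots,n,$$

on independent samples, and outputs $\hat x=\hat x(M_n)$. The maps are arbitrary measurable functions. They may depend on $n,d,r,\kappa$ and on an independent random seed, which is not counted as memory.

Computation and workspace within an update are unlimited. The minimax risk is

$$R_\kappa(n,S)=\inf_{S\text{-bit algorithms}}\ \sup_{\|x^\star\|^2\le r,\ I\preceq H\preceq\kappa I}\mathbb E\|\hat x-x^\star\|_H^2 .$$

Offline least squares with $n'\ge d+2$ samples has risk $d/(n'-d-1)$. Equating the two risks gives the deficiency

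$$\mathrm{Def}_\kappa(n,S)=n-\Big(d+1+\frac d{R_\kappa(n,S)}\Big). \tag{2}$$

**Remark 2.2.** Suppose $x^\star=x_0+Zu$ with $\|u\|^2\le r$, where $x_0$ is known and the $d_0$ orthonormal columns of $Z$ span the null space of known linear constraints. The minimax risk then equals that of Problem (1) in dimension $d_0$. For the upper bound, use the samples $(Z^Ta,\,y-a^Tx_0)$. For the lower bound, take $H=ZH_0Z^T+I-ZZ^T$ and absorb the remaining components of $a$ into the seed.

We will repeatedly use the following Gaussian moment identity. For fixed $e$,

$$\mathbb E\|H^{-1}a(a^Te-\varepsilon)-e\|_H^2=d+(d+1)\|e\|_H^2, \tag{3}$$

where the term $d$ is absent if $\varepsilon$ is replaced by $0$.

For $H=I$, we run SGD from $x_0=0$ and $\rho_0=r$:

$$\beta_t=\frac{\rho_t}{(d+2)\rho_t+d},\qquad x_{t+1}=x_t-\beta_t\nabla f(x_t;\xi_{t+1}),\qquad \rho_{t+1}=(1-\beta_t)\rho_t. \tag{4}$$

For unknown $H$, we fix a small $\eta>0$ and set

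$$q=\lceil\eta^{-2}\rceil,\qquad b=d\lceil16\kappa/\eta^2\rceil,\qquad \ell=b\lceil2\kappa\log(2/\eta^2)\rceil,\qquad \nu^2=d/\ell .$$

Note that $\nu\le1$ depends only on $\eta$ and $\kappa$.

**Algorithm 1 (Steered averaging).**

1. Run minibatch gradient descent on $n_0\le C_{\eta,\kappa,r}\,d$ samples to obtain $z_0$ with $\mathbb E\|z_0-x^\star\|_H^2\le\eta^2\nu^2$. Set $N=\lfloor(n-n_0)/\ell\rfloor$, $G_0=0$, and $z_1=\dots=z_q=z_0$.
2. For $j=1,\dots,N-q$, read a block of $\ell$ samples. Add their mean gradient at $z_j$ to $G_{j-1}$ to obtain $G_j$, and let $\bar z_j=\frac1j\sum_{i=1}^jz_i$.
3. During the same block, approximate $H^{-1}G_{j-1}$ as follows. Start from $u=0$. For each successive group of $b$ samples, with mean Hessian $\hat H$, update $u\leftarrow u-(\hat Hu-G_{j-1})/\kappa$. Call the result $\hat w_j$.
4. After block $j$, if $q\le j<N-q$, set
$$z_{j+1}=\bar z_j-\Big(\frac1j+\frac1{N-j}\Big)\hat w_j. \tag{5}$$
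5. Output $\bar z_{N-q}$.

The products $\hat Hu$ are accumulated one sample at a time, so the cost per sample is $O(d)$. Step 3 is a stochastic linear solver of the kind used by Agarwal et al. (2017). The next lemma places both schemes in the framework of Definition 2.1.

**Lemma 2.3.** Scheme (4) and Algorithm 1 can be run with $O(d\log(n+d))$ bits while increasing their risks by at most $(n+d)^{-4}$. The implied constant depends only on $r$ for (4), and on $\eta,\kappa,r$ for Algorithm 1.

*Proof.* See Appendix A. ∎

## 3 Sharp Risk with Known Covariance

### 3.1 Assumptions and preliminary results

The two main lemmas hold beyond least squares. We write $x$ for the true parameter when it is drawn from a prior. Our risk lower bounds are bounds on Bayes risks, so we fix the seed and consider deterministic algorithms.

**Assumption 3.1.** We have $a\sim\mathcal N(0,I)$. Given $a$, the response has density $\exp(-F(a^Tx,y))$ with respect to a fixed measure. The function $F(\cdot,y)$ is three times continuously differentiable, with $0\le F''\le\Upsilon$ and $|F'''|\le\Upsilon$. The map $z\mapsto e^{-F(z,\cdot)}$ is twice continuously differentiable into $L^1$.

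Least squares and logistic regression both satisfy this assumption. We use the prior

$$\pi(x)\propto(1-\|x\|^2/r)_+^{h},\qquad h=3+\lceil\sqrt d\rceil. \tag{6}$$

Lemmas 3.2–3.4 hold, with the same proofs, for any invertible linear image of $\pi$. Define the score and information of the state by

$$s_t=\nabla\log\{\pi(x)P(M_t\mid x)\},\qquad J_t=\mathbb E\|s_t\|^2 .$$

Lemma A.2 gives $J_0\le(1+C/\sqrt d)\,d^2/r$. Integration by parts gives $\mathbb E\langle\hat x-x,s_n\rangle=d$, and hence the van Trees inequality

$$\mathbb E\|\hat x-x\|^2\ge d^2/J_n. \tag{7}$$

Consider the block of $k$ samples following time $t$. Its score and Hessian are

$$g=-\sum_{i=t+1}^{t+k}F'(a_i^Tx,y_i)a_i,\qquad B=\sum_{i=t+1}^{t+k}\omega_ia_ia_i^T,\qquad \omega_i=F''(a_i^Tx,y_i).$$

Let $\bar B=\mathbb E[B\mid x,M_t,M_{t+k}]$, and let $\operatorname{div}B=\sum_iF'''(a_i^Tx,y_i)\|a_i\|^2a_i$.

**Lemma 3.2 (Hessian–information inequality).** Under Assumption 3.1,

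$$J_{t+k}\le J_t+\mathbb E\|g\|^2-\frac{\big(\mathbb E\|B-\bar B\|_F^2\big)^2}{\mathbb E\|B(s_t+g)+\operatorname{div}B\|^2},$$

where $0/0=0$.

*Proof.* See Appendix B.1. ∎

A block brings information $\mathbb E\|g\|^2$, and part of it is lost unless the states and the parameter determine the Hessian of the block. The next lemma shows that $S$ bits account for the Hessians of only $O(S/d)$ samples.

**Lemma 3.3.** Under Assumption 3.1, if $k\le d$ and $S\ge1$, then

$$\mathbb E\|B-\bar B\|_F^2\ge kd(d-1)\,\mathbb E[\omega_{t+1}^2]-C\Upsilon^2dS .$$

*Proof.* See Appendix B.2. ∎

### 3.2 The optimal learning curve

For least squares, we apply the two lemmas to blocks of length about $\sqrt S$.

**Lemma 3.4.** Consider Problem (1) with $H=I$, and let $1\le S\le cd^2$. Put $k=\lceil\sqrt S\rceil$, $\theta=C\sqrt S/d\le1/2$, and $\Phi(u)=u+(1-\theta)\log(u+\theta)$. For every multiple $t$ of $k$,

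$$\Phi(J_t/d^2)\le\Phi(J_0/d^2)+t/d .$$

*Proof.* See Appendix B.3. ∎

Define the increasing function $\Psi(u)=u-1/r+\log(ru)$.

**Theorem 3.5 (Minimax risk with subquadratic memory).** Fix $r>0$ and let $\kappa=1$. If $C_rd\log(n+d)\le S\le cd^2$, then

$$\Big|\,d\,\Psi\Big(\frac1{R_1(n,S)}\Big)-n\,\Big|\le C_r\sqrt S\,\log\Big(2+\frac nd\Big).$$

The worst-case risk of scheme (4) is $\rho_n$, and it satisfies $n-2\log(r/\rho_n)\le d\,\Psi(1/\rho_n)\le n$.

*Proof.* See Appendix B.4. ∎

**Corollary 3.6.** Fix $r>0$, and let $d\to\infty$, $S/(d\log(n+d))\to\infty$, and $S/d^2\to0$.

(a) If $n/d\to\alpha\in(0,\infty)$, then $R_1(n,S)$ and $\rho_n$ both converge to $1/\Psi^{-1}(\alpha)$.

(b) If $n/d\to\infty$, then $\mathrm{Def}_1(n,S)=(1+o(1))\,d\log(n/d)$.

*Proof.* With $u=1/R_1$, Theorem 3.5 reads $\Psi(u)=n/d+o(\log(2+n/d))$. This gives (a). In case (b), it gives $u\sim n/d$ and then $n-du=(1+o(1))\,d\log(n/d)$. Now apply (2). ∎

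## 4 Sharp Deficiency with Unknown Covariance

### 4.1 Risk decomposition

Fix $\kappa>1$, and take $\eta\le1/4$ with $(1-2\eta)^{-1}\le\kappa$. Draw $x\sim\pi$. Independently, draw $\Lambda=H^{-1}$ from the prior of Lemma A.2(b), under which $(1-2\eta)I\preceq\Lambda\preceq I$. In this section,

$$s_t=\nabla\log\{\pi(x)P(M_t\mid x,H)\},\qquad J_t=\mathbb E[s_t^T\Lambda s_t],\qquad \bar\Lambda_t=\mathbb E[\Lambda\mid x,M_{t-1},a_t,\dots,a_n].$$

The next lemma shows that the early and late losses add.

**Lemma 4.1.** For every $n_1\le n$,

$$\mathbb E\|\hat x-x\|_H^2\ge\frac dn+\frac{n_1d-J_{n_1}}{n^2}+\frac1{n^2}\sum_{t=n_1+1}^n\mathbb E\|(\Lambda-\bar\Lambda_t)a_t\|^2 .$$

*Proof.* See Appendix C.1. ∎

Lemma 3.4 controls the second term. The next lemma controls the third.

**Lemma 4.2.** If $\tau=n-t+1\ge d/\eta^2$, then

$$\mathbb E\|(\Lambda-\bar\Lambda_t)a_t\|^2\ge(1-2\eta)^4\,2^{-4S/d^2}\frac{d^2}{\tau+Cd/\eta^2}-d\,e^{-\eta^2\tau/2}.$$

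*Proof.* See Appendix C.2. ∎

### 4.2 A matching algorithm

**Lemma 4.3.** Let $\eta\le c$ and $n/d\ge C_{\eta,\kappa,r}$. Uniformly over $\|x^\star\|^2\le r$ and $I\preceq H\preceq\kappa I$, the risk of Algorithm 1 is at most

$$\frac dn+\frac{d^2}{n^2}\Big\{(2+C\eta)\Big(1+\frac1d\Big)\log\frac nd+C_{\eta,\kappa,r}\sqrt{\log\frac nd}\Big\}.$$

*Proof.* See Appendix C.3. ∎

**Theorem 4.4 (Deficiency with unknown covariance).** Fix $r>0$ and $\kappa>1$. Let $d\to\infty$, $n/d\to\infty$, $S/(d\log n)\to\infty$, and $S/d^2\to0$. Then

$$R_\kappa(n,S)=\frac dn+(2+o(1))\frac{d^2}{n^2}\log\frac nd,\qquad \mathrm{Def}_\kappa(n,S)=(2+o(1))\,d\log\frac nd .$$

*Proof.* See Appendix C.4. ∎

The leading deficiency is the same throughout the range $d\log n\ll S\ll d^2$. In this regime, no subquadratic Hessian approximation improves on a constant number of vectors to leading order.

## 5 Information Loss in Generalized Linear Models

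We return to Assumption 3.1 and the prior (6). Let $\mathcal I=\mathbb E[F'(a^Tx,y)^2\|a\|^2]$. Then $\mathcal I$ and $J_n-J_0$ are the prior averages of the traces of the Fisher information matrices of one sample and of the final state, respectively. For $i=1,2$, define

$$m_i(\varrho)=\mathbb E[F''(z,y)^i],\qquad z\sim\mathcal N(0,\varrho),\quad y\mid z\sim e^{-F(z,\cdot)} .$$

**Theorem 5.1.** Suppose Assumption 3.1 holds, with $F$ and $r$ fixed and $m_1(r)>0$. Let $d\to\infty$, $n/d\to\infty$, and $S/d^2\to0$. Uniformly over $S$-bit algorithms and their seeds,

$$n-\frac{J_n-J_0}{\mathcal I}\ge(\Gamma-o(1))\,d\log\frac nd,\qquad \Gamma=\frac{m_2(r)}{m_1(r)^2}\ge1 .$$

*Proof.* See Appendix D. ∎

Combined with (7), this also gives a lower bound on the risk.

## 6 Conclusion

For least squares with Gaussian covariates and noise, and with $r$ and $\kappa$ fixed, we determined the statistical value of storing the Hessian as $d\to\infty$. With identity covariance, no algorithm with subquadratic memory improves on the limiting learning curve of SGD. As $n/d\to\infty$, the Hessian is asymptotically worth $d\log(n/d)$ samples when the covariance is known, and twice as many when it is not.

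We have not proved an upper bound matching Theorem 5.1. Non-Gaussian designs, nonlinear constraints, and the regimes in which $r$ or $\kappa$ grows with $d$ are also outside our results. Finally, Algorithm 1 needs to know $n$, and we do not know whether a constant number of vectors suffices without that knowledge.

## References

N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

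S. Y. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission*, 15, 1979.

B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *The Annals of Statistics*, 3, 1975.

R. A. Fisher. Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society*, 22, 1925.

R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

J. L. Hodges and E. L. Lehmann. Deficiency. *The Annals of Mathematical Statistics*, 41, 1970.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

O. Kinouchi and N. Caticha. On-line versus off-line learning in the linear perceptron: A comparative study. *Physical Review E*, 52, 1995.

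C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

S. Na and M. W. Mahoney. Asymptotic convergence rate and statistical inference for stochastic sequential quadratic programming. arXiv:2205.13687, 2022.

M. Opper. On-line versus off-line learning from random examples: General results. *Physical Review Letters*, 77, 1996.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

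J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

H. Wang, J. Ye, and S. Na. A free lunch: Gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.

## A Auxiliary Lemmas

**Lemma A.1 (Known results).**

(a) (Talagrand, 1996) Let $X$ be a standard Gaussian vector conditioned on an event of probability $p$. It can be coupled with a standard Gaussian $X'$ so that $\mathbb E\|X-X'\|^2\le2\log(1/p)$.

(b) (Stam, 1959) Let $\varphi$ be a compactly supported density on $\mathbb R^D$ with $\sqrt\varphi$ Lipschitz, and let $J=\int\|\nabla\log\varphi\|^2\varphi$. Its differential entropy is at least $\frac D2\log(2\pi eD/J)$. By the Gaussian maximum entropy property, it is at most $\frac D2\log(2\pi eV/D)$, where $V$ is the total variance.

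(c) (Davidson and Szarek, 2001, Theorem II.13) For a $k\times d$ standard Gaussian matrix $A$, we have $P(\|A\|\ge\sqrt k+\sqrt d+u)\le e^{-u^2/2}$. If $k\ge d$, also $P(\sigma_{\min}(A)\le\sqrt k-\sqrt d-u)\le e^{-u^2/2}$.

(d) (Wishart moments) For $A$ as in (c) and $B=A^TA$,

$$\mathbb E B^2=k(k+d+1)I,\qquad \mathbb E\operatorname{tr}B^3=kd(k^2+d^2+3kd+3k+3d+4).$$

**Lemma A.2 (Priors).** (a) The prior (6) satisfies $J_0\le(1+C/\sqrt d)\,d^2/r$.

(b) Equip the symmetric matrices with the Frobenius inner product, and let $D=d(d+1)/2$. For $\eta\le1/4$, there is a density supported on $\{(1-2\eta)I\preceq\Lambda\preceq I\}$ whose square root is Lipschitz and whose Fisher information is at most $CdD/\eta^2$.

*Proof.* (a) The variable $U=\|x\|^2/r$ has law $\mathrm{Beta}(d/2,h+1)$. Therefore

$$J_0=\frac{4h^2}{r}\,\mathbb E\frac U{(1-U)^2}=\frac{hd(d+2h)}{(h-1)r}.$$

(b) Let $\varphi$ be the centered Gaussian density on symmetric matrices with variance $v=c\eta^2/d$ per coordinate. By Lemma A.1(c), for small $c$ it gives mass at least $1/2$ to $\{\|X\|\le\eta/2\}$. The function $\chi(X)=\min\{1,(2-2\|X\|/\eta)_+\}$ is $2/\eta$-Lipschitz. Draw $X$ from the density proportional to $\chi^2\varphi$, and set $\Lambda=(1-\eta)I+X$. The Fisher information is

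$$\frac{\mathbb E_\varphi\|2\nabla\chi+\chi\nabla\log\varphi\|_F^2}{\mathbb E_\varphi\chi^2}\le\frac{64}{\eta^2}+\frac{4D}v .\qquad∎$$

**Proof of Lemma 2.3.** Constants in this proof may depend on the parameters named in the lemma. Put $\bar n=n+d$. After each sample, round every stored coordinate to a multiple of $\bar n^{-L}$.

Both schemes are affine in their stored vectors. Hence the difference between the rounded and exact runs is the sum of the responses of the homogeneous recursion to the individual rounding errors. We claim that this recursion amplifies the $L^2$ norm of any perturbation that is independent of later samples by at most $\bar n^C$.

For (4), each step multiplies the second moment by $1-2\beta_t+(d+2)\beta_t^2\le1$. For Algorithm 1, identity (3) shows that the warm start, and each single block, amplify by at most a constant. Over the later blocks $j\ge q$, equations (3) and (5) show that the running maximum of the norms of the perturbations of $G_j$ and $j\bar z_j$ grows by a factor of at most $1+C/\min(j,N-j)$ per block. The product of these factors is at most $N^C$, which proves the claim.

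Thus the two outputs differ by at most $\bar n^{C-L}$ in $L^2$. Applying the claim to the inputs $a_ty_t$ also bounds every stored vector by $\bar n^C$ in $L^2$. If a coordinate ever exceeds $\bar n^L$ in absolute value, stop and output $0$. By Markov's inequality and a union bound, this has probability at most $\bar n^{C-2L}$, and the loss is then at most $\kappa r$. Taking $L$ large completes the proof. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.2

Assumption 3.1 permits two differentiations under the integral over the data. Since the likelihood is positive, the probability of each state or transition is either identically zero or a positive $C^2$ function of $x$. Let $W=(M_t,M_{t+k})$ and $\psi=\nabla\log P(M_{t+k}\mid M_t,x)$. Differentiating gives

$$\psi=\mathbb E[g\mid x,W],\qquad \nabla\psi=-\bar B+V,\qquad V=\operatorname{Cov}(g\mid x,W)\succeq0. \tag{B.1}$$

We have $s_{t+k}=\mathbb E[s_t+\psi\mid x,M_{t+k}]$ and $\mathbb E[\psi\mid x,M_t]=0$. Hence

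$$J_{t+k}\le J_t+\mathbb E\|\psi\|^2=J_t+\mathbb E\|g\|^2-\mathbb E\|g-\psi\|^2. \tag{B.2}$$

Fix $M_t$ and the samples of the block, which also fixes $W$. Let $p(x)$ be their joint density with $x$, so that $\nabla\log p=s_t+g$. The vector field $p\,B(g-\psi)$ is $C^1$ with compact support, so its divergence integrates to zero. Moreover, $\nabla(g-\psi)=-(B-\bar B+V)$ by (B.1). Integrating also over $M_t$ and the block gives

$$\begin{aligned}\mathbb E\langle g-\psi,\ B(s_t+g)+\operatorname{div}B\rangle&=\mathbb E\operatorname{tr}\{B(B-\bar B+V)\}\\&=\mathbb E\|B-\bar B\|_F^2+\mathbb E\operatorname{tr}(\bar BV).\end{aligned}$$

All terms are integrable, because $W$ takes finitely many values and so $\psi$ and $\nabla\psi$ are bounded on the support of the prior.

Both $\bar B$ and $V$ are positive semidefinite, so the last term is nonnegative. The Cauchy–Schwarz inequality now bounds $\mathbb E\|g-\psi\|^2$ from below by the fraction in the lemma. Substituting in (B.2) completes the proof. ∎

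### B.2 Proof of Lemma 3.3

Condition on the $\sigma$-algebra $\mathcal G$ generated by $x$, $M_t$, and the pairs $(a_i^Tx,y_i)$ of the block. Then $\Omega=\operatorname{diag}(\omega_i)$ is fixed. The components of the $a_i$ orthogonal to $x$ form a $k\times(d-1)$ standard Gaussian matrix $A$, and $M=M_{t+k}$ is a function of $A$. The compression of $B$ to $x^\perp$ is $Y=A^T\Omega A$.

Further conditioning and compression can only reduce the mean squared error. Therefore

$$\mathbb E\|B-\bar B\|_F^2\ge\mathbb E\|Y-\mathbb E[Y\mid\mathcal G]\|_F^2-\mathbb E\|\mathbb E[Y\mid\mathcal G,M]-\mathbb E[Y\mid\mathcal G]\|_F^2. \tag{B.3}$$

The first term on the right equals $d(d-1)\,\mathbb E\sum_i\omega_i^2$.

For the second term, work conditionally on $\mathcal G$, and let $p_m=P(M=m)$. For any $A'$,

$$\|A^T\Omega A-A'^T\Omega A'\|_F\le\Upsilon(\|A\|+\|A'\|)\|A-A'\|_F .$$

The coupling of Lemma A.1(a) and the Cauchy–Schwarz inequality give

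$$\|\mathbb E[Y\mid M=m]-\mathbb EY\|_F^2\le4\Upsilon^2\big(\mathbb E[\|A\|^2\mid M=m]+\mathbb E\|A\|^2\big)\log(1/p_m).$$

Since $M$ has at most $2^S$ values, $P(\log(1/p_M)>S\log2+u)\le e^{-u}$. Thus $\mathbb E\log^2(1/p_M)\le CS^2$. Also $\mathbb E\|A\|^4\le Cd^2$ by Lemma A.1(c). Averaging over $m$ and applying Cauchy–Schwarz again bounds the second term of (B.3) by $C\Upsilon^2dS$. ∎

### B.3 Proof of Lemma 3.4

Let $A$ be the design matrix of a block and $\varepsilon$ its noise vector. Then $g=A^T\varepsilon$, $B=A^TA$, $\operatorname{div}B=0$, and $\mathbb E\|g\|^2=kd$. Lemma 3.3 with $k=\lceil\sqrt S\rceil$ gives

$$\mathbb E\|B-\bar B\|_F^2\ge kd^2(1-C\sqrt S/d).$$

Since $A$, $\varepsilon$ and $s_t$ are independent, Lemma A.1(d) gives

$$\mathbb E\|B(s_t+g)\|^2=k(k+d+1)J_t+\mathbb E\operatorname{tr}B^3\le(1+Ck/d)\,kd\,(J_t+d^2).$$

Write $u_t=J_t/d^2$. For a suitable constant in the definition of $\theta$, Lemma 3.2 yields

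$$u_{t+k}-u_t\le\frac kd\Big(1-\frac{1-\theta}{u_t+1}\Big)=\frac kd\cdot\frac{u_t+\theta}{u_t+1}=\frac k{d\,\Phi'(u_t)} .$$

As $\Phi$ is increasing and concave, $\Phi(u_{t+k})\le\Phi(u_t)+k/d$. Summing over blocks completes the proof. ∎

### B.4 Proof of Theorem 3.5

Let $u=1/R_1(n,S)$. The output $0$ shows that $u\ge1/r$.

*Lower bound on the risk.* Extend the stream to a multiple of $k$ by samples that the algorithm ignores. By (7) and Lemma 3.4,

$$\Phi(u)\le\Phi(J_0/d^2)+(n+k)/d .$$

By Lemma A.2(a) and $S\ge d$, we have $\Phi(J_0/d^2)\le1/r+(1-\theta)\log(1/r)+C_r\sqrt S/d$. Hence

$$u-1/r+(1-\theta)\log(ru)\le n/d+C_r\sqrt S/d .$$

In particular, $u\le C_r(1+n/d)$. Adding $\theta\log(ru)$ to both sides gives $d\,\Psi(u)\le n+C_r\sqrt S\log(2+n/d)$.

*Upper bound on the risk.* By (3), the error $E_t=\mathbb E\|x_t-x^\star\|^2$ of scheme (4) satisfies

$$E_{t+1}=\{1-2\beta_t+(d+2)\beta_t^2\}E_t+d\beta_t^2 .$$

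The coefficient of $E_t$ is positive, and $\rho_t$ solves the same recursion. Thus $E_t\le\rho_t$, with equality when $\|x^\star\|^2=r$.

Put $v_t=1/\rho_t$ and $\delta_t=v_{t+1}/v_t-1$. Then (4) gives

$$1=d(v_{t+1}-v_t)+(d+1)\delta_t .$$

Hence $0\le\delta_t\le1/(d+1)$, and so

$$d\log(1+\delta_t)\le(d+1)\delta_t\le(d+2)\log(1+\delta_t).$$

Summing over $t$ gives $d\,\Psi(v_n)\le n\le d\,\Psi(v_n)+2\log(rv_n)$, as well as $v_n\le1/r+n/d$.

By Lemma 2.3, $u\ge v_n-v_n^2(n+d)^{-4}$. Since $\Psi'\le1+r$ on $[1/r,\infty)$, we obtain $d\,\Psi(u)\ge n-C_r\log(2+n/d)$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

The vector $s=s_{n_1}+\sum_{t>n_1}a_t\varepsilon_t$ is the score of $x$ given $H$, $M_{n_1}$, and all later samples. These variables determine $\hat x$, so integration by parts gives $\mathbb E\langle\hat x-x,s\rangle=d$. Also, $\mathbb E[s^T\Lambda s]=J_{n_1}+(n-n_1)d$. Let $U=\hat x-x-\Lambda s/n$. Expanding $\|U\|_H^2$ gives

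$$\mathbb E\|\hat x-x\|_H^2=\frac dn+\frac{n_1d-J_{n_1}}{n^2}+\mathbb E\|U\|_H^2 .$$

Let $\mathcal G_t=\sigma(H,x,a_1,\dots,a_n,\varepsilon_1,\dots,\varepsilon_t)$ and $U_t=\mathbb E[U\varepsilon_t\mid\mathcal G_{t-1}]$. The vectors $U_t\varepsilon_t$ are orthogonal in $L^2$, and $\mathbb E\langle U,U_t\varepsilon_t\rangle=\mathbb E\|U_t\|^2$. By $H\succeq I$ and Bessel's inequality,

$$\mathbb E\|U\|_H^2\ge\sum_{t>n_1}\mathbb E\|U_t\|^2 .$$

For $t>n_1$, we have $nU_t=n\,\mathbb E[\hat x\varepsilon_t\mid\mathcal G_{t-1}]-\Lambda a_t$. The output depends on the first $t-1$ samples only through $M_{t-1}$. Hence this conditional expectation is a function of $(x,M_{t-1},a_t,\dots,a_n)$. The best predictor of $\Lambda a_t$ from these variables is $\bar\Lambda_ta_t$, so $n^2\,\mathbb E\|U_t\|^2\ge\mathbb E\|(\Lambda-\bar\Lambda_t)a_t\|^2$. ∎

### C.2 Proof of Lemma 4.2

Put $\Delta=\Lambda-\bar\Lambda_t$ and $\hat H=\frac1\tau\sum_{i=t}^na_ia_i^T$. Given $(\Lambda,x,M_{t-1})$, the vectors $a_t,\dots,a_n$ are i.i.d., and $\bar\Lambda_t$ is symmetric in them. Thus

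$$\mathbb E\|\Delta a_t\|^2=\mathbb E\operatorname{tr}(\Delta\hat H\Delta).$$

By Lemma A.1(c), $\hat H\succeq(1-2\eta)^2I$ except with probability at most $e^{-\eta^2\tau/2}$. Since $\|\Delta\|_F^2\le d$,

$$\mathbb E\|\Delta a_t\|^2\ge(1-2\eta)^2\,\mathbb E\|\Delta\|_F^2-de^{-\eta^2\tau/2}. \tag{C.1}$$

The score of one covariate with respect to $\Lambda$ is $(H-aa^T)/2$. Its mean squared Frobenius norm is

$$\frac{(\operatorname{tr}H)^2+\operatorname{tr}H^2}4\le\frac D{2(1-2\eta)^2}.$$

The posterior of $\Lambda$ given $a_t,\dots,a_n$ therefore has expected Fisher information at most

$$\bar J=\frac{D\,(\tau+Cd/\eta^2)}{2(1-2\eta)^2}.$$

Conditioning also on $x$ leaves this posterior unchanged. Conditioning further on $M_{t-1}$ reduces the conditional entropy by at most $S\log2$. The two bounds of Lemma A.1(b), together with Jensen's inequality, give

$$\frac D2\log\frac{2\pi eD}{\bar J}-S\log2\le\frac D2\log\frac{2\pi e\,\mathbb E\|\Delta\|_F^2}D .$$

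Thus $\mathbb E\|\Delta\|_F^2\ge2^{-2S/D}D^2/\bar J$. Substitute this in (C.1) and use $2D\ge d^2$. ∎

### C.3 Proof of Lemma 4.3

For a random vector $v$, write $|v|=(\mathbb E\|v\|_H^2)^{1/2}$. Constants in $O(\cdot)$ may depend on $\eta,\kappa,r$. Define

$$e_j=z_j-x^\star,\qquad w_j=H^{-1}G_j,\qquad \zeta_j=w_j-w_{j-1}-e_j,\qquad \Theta_j=\sum_{i=1}^j\zeta_i,\qquad \mu_j=\min(j,N-j).$$

The $\zeta_j$ are martingale differences. By (3),

$$|\zeta_j|^2=\nu^2\{1+(1+1/d)|e_j|^2\},\qquad \bar z_j-x^\star=(w_j-\Theta_j)/j. \tag{C.2}$$

The second identity is the decomposition underlying Polyak–Juditsky averaging.

**Step 1: the subroutines.** By (3), a gradient step with stepsize $1/\kappa$ and batch size $b_0$ maps a mean squared error $E$ to at most $(1-1/\kappa)E+\{d+(d+1)E\}/b_0$. Starting from $E\le\kappa r$, the warm start is therefore reached with $b_0=O(d)$ and $O(1)$ steps.

Similarly, one update of the linear solver maps $E=|u-w_{j-1}|^2$ to at most

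$$\Big(1-\frac1\kappa\Big)E+\frac{d+1}b|u|^2\le\Big(1-\frac1{2\kappa}\Big)E+\frac{\eta^2}{4\kappa}|w_{j-1}|^2 .$$

After $\ell/b$ updates from $u=0$, this gives

$$|\hat w_j-w_{j-1}|\le\eta\,|w_{j-1}|. \tag{C.3}$$

**Step 2: the query points.** For $q\le j<N-q$, let $\delta_j=(\frac1j+\frac1{N-j})(w_j-\hat w_j)$. By (5) and (C.2),

$$e_{j+1}=-\frac{\Theta_j}j-\frac{w_j}{N-j}+\delta_j,\qquad \frac{w_{j+1}}{N-j-1}=\frac{w_j}{N-j}+\frac{\zeta_{j+1}-\Theta_j/j+\delta_j}{N-j-1}. \tag{C.4}$$

We show by induction that, for an absolute constant $K\ge4$ and all small $\eta$,

$$|e_j|^2\le\eta\nu^2,\qquad |w_j|\le K\nu\sqrt{\mu_j}\qquad(1\le j\le N-q). \tag{C.5}$$

The first bound, for indices up to $j$, implies $|\zeta_j|\le(1+\eta)\nu$ and $|\Theta_j|\le(1+\eta)\nu\sqrt j$. For $j\le q$, we have $|e_j|\le\eta\nu$ and $|w_j|\le j\eta\nu+2\nu\sqrt j\le4\nu\sqrt j$, so (C.5) holds.

Suppose (C.5) holds up to $j$, where $q\le j<N-q$. For $q\le i\le j$, we have $\eta\sqrt{\mu_i}\ge1$. Then (C.3) gives

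$$|\delta_i|\le\frac2{\mu_i}\big(\eta|w_{i-1}|+|e_i|+|\zeta_i|\big)\le\frac{10K\eta\nu}{\sqrt{\mu_i}}. \tag{C.6}$$

The first identity in (C.4) now gives $|e_{j+1}|\le13K\eta\nu\le\sqrt\eta\,\nu$. Put $l=j+1$ and sum the second identity:

$$\frac{w_l}{N-l}=\frac{w_q}{N-q}+\sum_{i=q+1}^l\frac{\zeta_i}{N-i}+\sum_{i=q}^{l-1}\frac{\delta_i-\Theta_i/i}{N-i-1}.$$

By orthogonality of the $\zeta_i$ and $N-l\ge\eta^{-2}$, the martingale sum has norm at most

$$(1+\eta)\nu\Big(\frac1{N-l-1}-\frac1{N-1}\Big)^{1/2}\le(1+C\eta)\frac{\nu\sqrt{\mu_l}}{N-l}.$$

Splitting the sums at $N/2$ gives

$$\sum_{i=q}^{l-1}\frac1{\sqrt{\mu_i}\,(N-i-1)}\le\frac{C\sqrt{\mu_l}}{N-l},\qquad \sum_{i=q}^{l-1}\frac1{\sqrt i\,(N-i-1)}\le\frac{C\sqrt l}N\log\frac{eN}{N-l}.$$

Together with (C.6) and $|w_q|\le4\nu\sqrt q$, these estimates yield

$$\frac{|w_l|}{N-l}\le(1+CK\eta)\frac{\nu\sqrt{\mu_l}}{N-l}+\frac{C\nu\sqrt l}N\log\frac{eN}{N-l}. \tag{C.7}$$

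The last term is at most $C_1\nu\sqrt{\mu_l}/(N-l)$, with $C_1$ independent of $K$. Taking $K=4+C_1$, and then $\eta$ small, closes the induction.

Now insert (C.6) and (C.7) in the first identity of (C.4). Treating $j\le N/2$ and $j>N/2$ separately, we obtain

$$|e_{j+1}|\le\frac{(1+C\eta)\nu}{\sqrt{\mu_j}}+\frac{C\nu}{\sqrt N}\log\frac{eN}{N-j}.$$

We have $\sum_j1/\mu_j\le2\log N+2$, and the squares of the second terms sum to at most $C\nu^2$. With $N'=N-q$, Minkowski's inequality gives

$$\sum_{j=1}^{N'}|e_j|^2\le(2+C\eta)\nu^2\log N+O(\sqrt{\log N}). \tag{C.8}$$

**Step 3: the output.** Write $w=w_{N'}$ and $\Theta=\Theta_{N'}$. By (C.5), $|w|\le K\nu\sqrt q=O(1)$. It remains to bound the cross term between $w$ and $\Theta$. Decompose $\Theta=\Theta^0+\Theta^1$, where

$$\Theta^0=-\frac1\ell H^{-1}\sum_ta_t\varepsilon_t$$

and $t$ ranges over the samples in the $N'$ blocks. By (3) and (C.8), $|\Theta^1|^2=(1+1/d)\nu^2\sum_j|e_j|^2=O(\log N)$. Hence $\mathbb E[w^TH\Theta^1]=O(\sqrt{\log N})$.

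Given the covariates, $w$ is linear in $z_0-x^\star$ and the noise variables. Therefore $\mathbb E[w\mid z_0]=T(z_0-x^\star)$ for a deterministic matrix $T$. Step 2 applies to every deterministic $z_0$ with $\|z_0-x^\star\|_H\le\eta\nu$. So $T$ has operator norm at most $K\sqrt q/\eta$ with respect to $\|\cdot\|_H$, and $\operatorname{tr}T=O(d)$.

The vector $\sum_ta_t\varepsilon_t$ is the score of these blocks with respect to $x^\star$. Differentiating the conditional mean of the statistic $w$ therefore gives

$$\mathbb E\Big[w^T\sum_ta_t\varepsilon_t\ \Big|\ z_0\Big]=\operatorname{div}_{x^\star}\mathbb E[w\mid z_0]=-\operatorname{tr}T .$$

Thus $\mathbb E[w^TH\Theta^0]=\operatorname{tr}T/\ell=O(1)$. By (C.2) and (C.8),

$$|\bar z_{N'}-x^\star|^2\le\frac{\nu^2N'+(2+C\eta)(1+1/d)\nu^4\log N+O(\sqrt{\log N})}{N'^2}.$$

Finally, $\nu^2/N'=d/(N'\ell)$, $N'\ell=n-O(d)$, and $N\le n/d$. This gives the stated bound. ∎

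### C.4 Proof of Theorem 4.4

The upper bound follows from Lemmas 4.3 and 2.3 by letting $\eta\to0$ after the other limits.

For the lower bound, let $n_1$ be the largest multiple of $k=\lceil\sqrt S\rceil$ not exceeding $n/2$. Condition on $H$, and change variables to $H^{1/2}x$ and $H^{-1/2}a$. The algorithm remains an $S$-bit algorithm, and its score becomes $H^{-1/2}s_t$. The prior information does not increase, since $H\succeq I$. Let $u=\mathbb E[s_{n_1}^T\Lambda s_{n_1}\mid H]/d^2$. Lemma 3.4 gives $\Phi(u)\le n_1/d+C_r$, and hence

$$u\le\frac{n_1}d-(1-\theta)\log\frac{n_1}{2d}+C_r .$$

Indeed, this follows from the bound on $\Phi(u)$ if $u\ge n_1/(2d)$, and from $\log v\le v$ otherwise. Averaging over $H$ gives

$$n_1d-J_{n_1}\ge(1-o(1))\,d^2\log(n/d).$$

Summing Lemma 4.2 over $d/\eta^2\le\tau\le n-n_1$ gives

$$\sum_{t>n_1}\mathbb E\|(\Lambda-\bar\Lambda_t)a_t\|^2\ge\{(1-2\eta)^4-o(1)\}\,d^2\log(n/d).$$

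Insert both bounds in Lemma 4.1 and let $\eta\to0$. This proves the expansion of $R_\kappa$. It follows that $d/R_\kappa=n-(2+o(1))\,d\log(n/d)$, and (2) gives the deficiency. ∎

## D Proof of Theorem 5.1

Constants in this proof may depend on $\Upsilon$ and $r$. Write $m_i=m_i(r)$, assume $S\ge1$, and let $k=\lceil\sqrt S\rceil=o(d)$. Under (6), $\|x\|^2\to r$ in probability. The functions $m_i(\cdot)$ are bounded and continuous on $(0,\infty)$, and $\mathbb E[(F')^2\mid z]=\mathbb E[F''\mid z]$. Hence $\mathcal I=(m_1+o(1))d$, and Lemma 3.3 gives

$$\mathbb E\|B-\bar B\|_F^2\ge(m_2-o(1))\,kd^2. \tag{D.1}$$

We now bound the three parts of the denominator in Lemma 3.2. Let $A$ be the design matrix of the block. First,

$$\mathbb E\|Bg\|^2\le\Upsilon^3\,\mathbb E[\|A\|^4\|A\|_F^2]\le Ckd^3 .$$

Second, given $x$, the summands of $\operatorname{div}B$ are i.i.d., with second moment at most $Cd^3$ and mean of norm at most $Cd$. Thus $\mathbb E\|\operatorname{div}B\|^2\le Ckd^3$.

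Third, let $\mathcal J(x)=\mathbb E[\omega aa^T\mid x]$, and let

$$Q(x)=\mathbb E[B^2\mid x]=k\,\mathbb E[\omega^2\|a\|^2aa^T\mid x]+k(k-1)\mathcal J(x)^2 .$$

We have $\|\mathcal J\|\le\Upsilon$ and $\|Q\|\le Ckd$. Both matrices commute with the orthogonal maps that fix $x$. On $x^\perp$, they act as the scalars $m_1(\|x\|^2)$ and $kd\{m_2(\|x\|^2)+o(1)\}$, respectively.

The vector $s_t$ is the conditional expectation, given $(x,M_t)$, of $s_0$ plus the scores of the first $t$ samples. By Jensen's inequality,

$$\begin{aligned}\mathbb E\|Bs_t\|^2=\mathbb E[s_t^TQs_t]&\le\mathbb E[s_0^TQs_0]+t\,\mathbb E\operatorname{tr}(Q\mathcal J)\\&\le Ckd^3+(m_1m_2+o(1))\,kd^2t .\end{aligned}$$

For $t\ge d\log(n/d)$, Minkowski's inequality therefore bounds the denominator by $(m_1m_2+o(1))kd^2t$, uniformly in $t$. With (D.1), Lemma 3.2 becomes

$$J_{t+k}\le J_t+k\mathcal I-\Big(\frac{m_2}{m_1}-o(1)\Big)\frac{kd^2}t .$$

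Apply this to the multiples $t$ of $k$ in $[d\log(n/d),\,n-k]$. For every other sample, use $J_{t+1}\le J_t+\mathcal I$, which follows from (B.2). Summing gives

$$J_n\le J_0+n\mathcal I-\Big(\frac{m_2}{m_1}-o(1)\Big)d^2\log\frac nd .$$

Dividing by $\mathcal I=(m_1+o(1))d$ completes the proof. ∎
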